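\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\T{\mathsf{T}}
\def\cK{\mathcal{K}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Almost-Everywhere Rates for Laplace's Approximation\\ to Nonconvex Infimal Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tibshirani, Wu Fung, Heaton, and Osher proved that the self-normalized Laplace approximation converges to the minimizer in an infimal convolution under a local H\"older condition, with no convexity. We find the rate of this convergence at almost every point. At temperature $\delta$ the error is at most of order $\sqrt{\delta\log(1/\delta)}$, with an explicit constant, and in every dimension $d\ge2$ there is a function that attains this constant almost everywhere. Both statements extend to general moduli of continuity. We also show that the logarithm is needed only at a sparse set of temperatures, and that it disappears, for arbitrarily rough functions, at almost every point where the minimizer map has full rank.
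\end{abstract}

\section{Introduction}

The minimizer of a function $\varphi$ can be approximated by the mean of the density proportional to $\exp(-\varphi/\delta)$, for a small temperature $\delta>0$. Applied to the criterion in an infimal convolution, this gives smooth, derivative-free approximations to proximal maps, projections, and solutions of Hamilton-Jacobi equations \citep{osher,tibshirani}. The main theorem of \citet{tibshirani} says that the approximation is consistent as $\delta\to0^+$ when $\varphi$ obeys a H\"older bound, with some exponent $q>0$, at its minimizer.

That theorem gives no rate. The sharp rates found since then, of order $\sqrt\delta$, need the criterion to be strongly convex or to increase in a prescribed way along rays. In fact the H\"older bound implies no rate for an individual criterion. If $\varphi(y)=y^2$ for $y\le0$ and $\varphi(y)=y^p$ for $y\ge0$, with $p>2$, then the bound holds with $q=2$, while the error has order $\delta^{1/p}$.

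An infimal convolution, however, is a family of minimization problems indexed by a point $x\in\R^d$, and we show that there is an exact answer outside a null set of $x$. Write $y_x$ for the minimizer and $y_x^\delta$ for its approximation. Under the H\"older bound with $0<q<2$, at almost every $x$,
\begin{equation}
\label{eq:main}
\limsup_{\delta\to0^+}\frac{\|y_x^\delta-y_x\|}{\sqrt{\delta\log(1/\delta)}}
\le\sqrt{\Big(\frac2q-1\Big)\,(d-\rank\Sigma_x)\,\|\Sigma_x\|},
\end{equation}
where $\Sigma_x$ is a rescaled Jacobian of $x\mapsto y_x$. For every such $q$ and every rank between $1$ and $d-1$, we construct a function for which equality holds at almost every $x$. In particular, the $\sqrt\delta$ rate of the convex theory can fail almost everywhere for a Lipschitz function.

\paragraph{Outline.}
The rest of this section sets up the problem and discusses earlier work. Section \ref{sec:theory} gives the upper bounds, and Section \ref{sec:sharp} the matching construction. Proofs of the theorems are in Appendix \ref{app:proofs}.

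\subsection{Laplace's approximation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for a closed ball, and $\vol$ for Lebesgue measure. Let $f:\R^d\to(-\infty,\infty]$ be Borel, let $c:\R^d\times\R^d\to\R$ be continuous, and put
\[
\varphi_x(y)=f(y)+c(x,y).
\]
The choice $c(x,y)=g(x-y)$ gives the infimal convolution $(f\#g)(x)=\inf_y\varphi_x(y)$, and $g=\|\cdot\|^2/(2\lambda)$ gives the Moreau envelope and the proximal map $\prox_{\lambda f}$. The choice $c(x,y)=-x^\T y$ gives the linear tilts of a single function. A constraint $y\in\cK$ is imposed by setting $f=\infty$ off $\cK$.

Throughout, $X\subseteq\R^d$ is any set of points $x$ at which the following hold.
\begin{itemize}
\item[(A1)] The function $\varphi_x$ attains a finite minimum at a point $y_x$, with $\inf_{\|y-y_x\|\ge r}\varphi_x(y)>\varphi_x(y_x)$ for all $r>0$, and $\int\exp(-\varphi_x(y)/\epsilon)\dd y<\infty$ for some $\epsilon>0$.
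\item[(A2)] The kernel $c$ is $C^2$ near $(x,y_x)$, and $M_x=-[\partial_{x_i}\partial_{y_j}c(x,y_x)]_{ij}$ is invertible.
\end{itemize}
For lower semicontinuous $f$, the separation in (A1) follows from a unique minimizer and a bounded sublevel set $\{\varphi_x\le\varphi_x(y_x)+\epsilon\}$, which is what \citet{tibshirani} assume. Condition (A2) is automatic for proximal maps, projections, and linear tilts. For a general infimal convolution it asks that $g$ be $C^2$ near $x-y_x$, with invertible Hessian.

Call a Borel function $h:\R^d\to\R$ \emph{admissible} at $x$ if it is differentiable at $y_x$ and $\int|h|\exp(-\varphi_x/\epsilon)<\infty$ for some $\epsilon>0$. The self-normalized Laplace approximation to $h(y_x)$ is
\[
h_x^\delta=\frac1{Z_x^\delta}\int h(y)e^{-\Delta_x(y)/\delta}\dd y,
\qquad\text{where}\quad
\Delta_x(y)=\varphi_x(y)-\varphi_x(y_x),\quad
Z_x^\delta=\int e^{-\Delta_x(y)/\delta}\dd y.
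\]
When the coordinate functions are admissible, their approximations form the vector $y_x^\delta$. Theorem 2 of \citet{tibshirani} gives $h_x^\delta\to h(y_x)$, for continuous data on a domain $\cK$, when $y_x$ is interior to $\cK$ and
\begin{equation}
\label{eq:holder}
\Delta_x(y)\le a\|y-y_x\|^q\quad\text{for all $y\in\cK$ near $y_x$}.
\end{equation}
Their Theorem 3 allows a boundary minimizer, if some $\cK\cap B(y_x,r_0)$ has positive measure and is star-shaped about $y_x$.

\subsection{Sensitivity of the minimizer}

Given $x\in X$ and a compact neighborhood $W$ of $y_x$, consider the local envelope $u(\tilde x)=\inf_{y\in W}\varphi_{\tilde x}(y)$. By (A1) and continuity of $c$, any two choices of $W$ give the same function near $x$. As Lemma \ref{lem:structure} shows, for almost every $x\in X$ it has a second-order Taylor expansion at $x$, and the \emph{sensitivity matrix}
\[
\Sigma_x=M_x^{-1}\big(\nabla^2_{xx}c(x,y_x)-\nabla^2u(x)\big)M_x^{-\T}
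\]
is positive semidefinite. The Jacobian of $x\mapsto y_x$ is $\Sigma_xM_x^\T$, so for a proximal map $\Sigma_x$ is $\lambda$ times the Jacobian of $\prox_{\lambda f}$. We write
\[
k_x=\rank\Sigma_x,\qquad m_x=d-k_x.
\]
At a smooth nondegenerate minimum, $\Sigma_x=\nabla^2\varphi_x(y_x)^{-1}$ and $m_x=0$. Positive corank $m_x$ is common in nonsmooth problems. For the proximal map of the $\ell_1$ norm, it is the number of coordinates thresholded to zero.

\subsection{Related work}

\paragraph{Rates under convexity.}
For proximal maps of convex or weakly convex functions, bounds of order $\sqrt\delta$ appear in \citet{darbon}, \citet{di}, \citet{lauga}, and \citet{morales}. The last paper proves $\|y_x^\delta-y_x\|\le\sqrt{d\delta/\mu}$ when $\varphi_x$ is $\mu$-strongly convex, shows that this order is sharp, and obtains $O(\delta)$ when the Hessian is also Lipschitz. \citet{contador} find the best constant in the $\sqrt\delta$ bound, and relax strong convexity to a monotonicity condition along rays from the minimizer. These bounds hold at every $x$ and $\delta$, but they exclude criteria with several local minima.

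\paragraph{Laplace's method without convexity.}
Consistency alone is known to need only continuity near the minimizer; see \citet{hwang} and, for proximal maps, \citet{zhang}. Rates are known once the growth of the criterion is prescribed, either through a local scaling limit \citep{athreya,bras} or through a lower bound, as in the quantitative Laplace principle of \citet{fornasier}. We assume no rate of growth, though our tail estimate uses the same splitting as that principle.

\paragraph{Vanishing viscosity.}
For quadratic $g$, the approximation comes from the Cole-Hopf solution of a viscous Hamilton-Jacobi equation. The optimal uniform rate for the \emph{values} of such solutions, with Lipschitz data, is $\delta\log(1/\delta)$; see \citet{chaintron}, \citet{cirant}, and \citet{liu}. The last authors also prove an $O(\delta)$ rate for values at almost every point, for semiconcave data. Their Lemma 3.5 derives quadratic growth of the criterion from twice differentiability of the envelope, and our Lemma \ref{lem:structure}(a) is a version of this with the exact quadratic form. Combining such growth with the principle of \citet{fornasier} would give the order in \eqref{eq:main}, without the sharp constant. To our knowledge that constant, the necessity of the logarithm, and Theorems \ref{thm:gauss} and \ref{thm:typical} are new.

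\section{Asymptotic theory}
\label{sec:theory}

We treat singular and invertible $\Sigma_x$ separately, and then consider typical temperatures. None of the exceptional null sets below depends on $h$.

\subsection{Singular sensitivity matrix}

By a \emph{modulus} we mean a continuous nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, such that $\omega(r)/r^2$ is nonincreasing and tends to $\infty$ as $r\to0^+$. This includes $r^q$ for $0<q<2$, and every nonzero concave modulus of continuity. We replace the H\"older bound by the following condition.
\begin{itemize}
\item[(A3)] $\displaystyle\liminf_{r\to0^+}\,r^{-d}\vol\{y\in B(y_x,r):\Delta_x(y)\le\omega(r)\}>0$.
\end{itemize}
Suppose \eqref{eq:holder} holds. We may take $q<2$, since lowering $q$ weakens the bound. With $\omega(r)=r^q$, the set in (A3) contains $\cK\cap B(y_x,r\min\{1,a^{-1/q}\})$ for small $r$. So (A3) holds whenever $\cK$ has positive lower density at $y_x$. This covers the interior case, and also the star-shaped case, where $\vol(\cK\cap B(y_x,r))\ge(r/r_0)^d\vol(\cK\cap B(y_x,r_0))$ for $r\le r_0$. The constant $a$ and the neighborhood in \eqref{eq:holder} may vary arbitrarily with $x$.

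The rate is determined by the function
\begin{equation}
\label{eq:R}
R_m(\delta)=\inf_{0<r\le\sqrt\delta}\Big\{\omega(r)+m\delta\log\frac{\sqrt\delta}r\Big\}.
\end{equation}
Our main result is proved in Appendix \ref{app:rate}.

\newcommand{\thmRate}{Let $\omega$ be a modulus, and assume (A1)--(A3) at each $x\in X$. For almost every $x\in X$ with $m_x\ge1$, and every admissible $h$,
\[
\limsup_{\delta\to0^+}\frac{|h_x^\delta-h(y_x)|}{\sqrt{2R_{m_x}(\delta)}}\le\sqrt{\nabla h(y_x)^\T\Sigma_x\nabla h(y_x)}.
\]
If the coordinate functions are admissible, then $(y_x^\delta-y_x)/\sqrt{2R_{m_x}(\delta)}$ stays bounded as $\delta\to0^+$, and all its limit points lie in the ellipsoid $\Sigma_x^{1/2}B(0,1)$.}

\begin{theorem}
\label{thm:rate}
\thmRate
\end{theorem}

For $\omega(r)=r^q$ and small $\delta$, the infimum in \eqref{eq:R} is attained at $r^q=m\delta/q$, so that
\begin{equation}
\label{eq:Rq}
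2R_m(\delta)=m\Big(\frac2q-1\Big)\delta\log(1/\delta)+O(\delta).
\end{equation}
Rougher functions have slower rates. For instance, if $\omega(r)=(\log(1/r))^{-\beta}$ near zero, then $\sqrt{R_m(\delta)}$ has order $\delta^{\beta/(2+2\beta)}$. This gives a quantitative form of the extension to general moduli suggested in Section 3.1 of \citet{tibshirani}.

The reason that $m_x$ appears, and not $d$, is as follows. Condition (A3) at $x$ supplies near-minimizers of volume only $r^d$. But the minimizers of neighboring problems, within distance $\sqrt\delta$ of $x$, also minimize $\varphi_x$ up to $O(\delta)$, and they spread over $k_x$ dimensions. Using (A3) at all of them raises the volume to $\delta^{k_x/2}r^{m_x}$.

\subsection{Invertible sensitivity matrix}

When $m_x=0$, the minimizers of neighboring problems fill almost all of a small ball around $y_x$. Then (A3) is not needed, and the classical Gaussian form of Laplace's method holds with no regularity assumption on $f$. The proof is in Appendix \ref{app:gauss}.

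\newcommand{\thmGauss}{Assume (A1) and (A2) at each $x\in X$. For almost every $x\in X$ with $m_x=0$, and every admissible $h$,
\[
\frac{Z_x^\delta}{(2\pi\delta)^{d/2}}\to\sqrt{\det\Sigma_x}
\quad\text{and}\quad
h_x^\delta-h(y_x)=o(\sqrt\delta),\quad\text{as $\delta\to0^+$}.
\]
Moreover, if $Y$ has density $e^{-\Delta_x/\delta}/Z_x^\delta$, then the law of $(Y-y_x)/\sqrt\delta$ tends to $N(0,\Sigma_x)$ in total variation.}

\begin{theorem}
\label{thm:gauss}
\thmGauss
\end{theorem}

Theorems \ref{thm:rate} and \ref{thm:gauss}, together with \eqref{eq:Rq}, prove \eqref{eq:main}. We record two cases in which $X$ can be taken to have full measure.

\begin{corollary}
\label{cor:infconv}
Let $f:\R^d\to\R$ be bounded below and locally H\"older with exponent $q\in(0,1]$. Let $g$ be coercive and $C^2$, with positive definite Hessian everywhere. Then for almost every $x\in\R^d$, the function $f+g(x-\cdot)$ has a unique minimizer $y_x$, and \eqref{eq:main} holds.
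\end{corollary}

\begin{corollary}
\label{cor:proj}
Let $\cK\subseteq\R^d$ be nonempty and closed, with positive lower Lebesgue density at each of its points. Then for almost every $x\in\R^d$, the projection $P_\cK(x)$ is unique and
\[
\limsup_{\delta\to0^+}\frac{\big\|\E_{Y\sim N(x,\delta I)}[Y\mid Y\in\cK]-P_\cK(x)\big\|}{\sqrt{\delta\log(1/\delta)}}\le\sqrt{m_x\|\Sigma_x\|},
\]
where $\Sigma_x$ is the Jacobian of $P_\cK$ at $x$.
\end{corollary}

In the second case we take $g=\|\cdot\|^2/2$, $q=1$, and $f$ equal to $0$ on $\cK$ and $\infty$ elsewhere. In both cases $g$ grows at least linearly, so the required integrals are finite and minimizers exist in locally bounded sets. Hence $f\#g$ is locally Lipschitz, and differentiable almost everywhere. At a point of differentiability every minimizer $y$ satisfies $\nabla g(x-y)=\nabla(f\#g)(x)$, which determines $y$. Conditions (A1)--(A3) follow.

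\subsection{Typical temperatures}

The limit superior in \eqref{eq:main} is governed by the worst temperatures. On average over $\log\delta$, the $\sqrt\delta$ rate of the convex theory holds for all H\"older functions. This is proved in Appendix \ref{app:typical}.

\newcommand{\thmTypical}{Assume (A1)--(A3) at each $x\in X$, with $\omega(r)=r^q$ and $0<q<2$. For almost every $x\in X$, every admissible $h$, and all small enough $\delta_0>0$,
\[
\limsup_{\delta\to0^+}\frac1{\log(1/\delta)}\int_\delta^{\delta_0}\frac{|h_x^s-h(y_x)|^2}{s}\,\frac{\mathrm{d}s}s
\le\Big(k_x+\frac{2m_x}q\Big)\nabla h(y_x)^\T\Sigma_x\nabla h(y_x).
\]}

\begin{theorem}
\label{thm:typical}
\thmTypical
\end{theorem}

By Markov's inequality, if $t(\delta)\to\infty$ as $\delta\to0^+$, however slowly, then the temperatures at which the error exceeds $t(\delta)\sqrt\delta$ have logarithmic density zero.

\section{Sharpness}
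\label{sec:sharp}

For every modulus and every intermediate rank, the limit points in Theorem \ref{thm:rate} can fill the whole ellipsoid, for one fixed function and at almost every point. The construction is in Appendix \ref{app:sharp}.

\newcommand{\thmSharp}{Let $\omega$ be a modulus, $1\le k\le d-1$, $m=d-k$, and $c(x,y)=\|x-y\|^2/2$. There are a continuous $\Z^d$-periodic function $f$, and a modulus $\tilde\omega$ with $\tilde\omega(r)/\omega(r)\to1$ as $r\to0^+$, such that for almost every $x\in\R^d$:
\begin{itemize}
\item[(i)] (A1) and (A2) hold, $\Sigma_x=\diag(I_k,0)$, and $\Delta_x(y)\le\tilde\omega(\|y-y_x\|)$ for all $y$;
\item[(ii)] the set of limit points of $(y_x^\delta-y_x)/\sqrt{2R_m(\delta)}$, as $\delta\to0^+$, is exactly $\Sigma_x^{1/2}B(0,1)$.
\end{itemize}
If $\omega(r)=r^q$ with $q\le1$, then $f$ is globally H\"older with exponent $q$.}

\begin{theorem}
\label{thm:sharp}
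\thmSharp
\end{theorem}

Replacing $\omega$ by $\tilde\omega$ changes $R_m$ by a factor $1+o(1)$, so this matches Theorem \ref{thm:rate} exactly. As an example, there is a Lipschitz function on $\R^2$ with
\[
\limsup_{\delta\to0^+}\frac{\|y_x^\delta-\prox_f(x)\|}{\sqrt{\delta\log(1/\delta)}}=1\quad\text{for almost every $x$}.
\]

In the construction, the minimizers lie on the product of $\R^k$ with a Cantor-type set, and $f$ rises away from this product as steeply as $\omega$ permits. At a sparse sequence of scales we cut wide wells into these slopes. A well contains no minimizer, but at the matching temperature its larger volume outweighs its higher cost, and it captures nearly all the mass.

\section{Discussion}

The H\"older condition of \citet{tibshirani} can be dropped if one only wants consistency. Our results show that it determines the worst-case rate at almost every point, including the constant. Unlike the bounds for convex problems, ours are asymptotic, with thresholds that depend on $x$, and they concern exact integrals and not Monte Carlo estimates. Some finer questions remain open. When $\Sigma_x=0$, which is the only singular case for $d=1$, Theorem \ref{thm:rate} gives the error $o(\sqrt{R_d(\delta)})$, and we have not shown that this is best possible. Nor do we claim that the constants in Corollary \ref{cor:proj} and Theorem \ref{thm:typical} are optimal.

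\appendix

\section{Proofs}
\label{app:proofs}

The letters $b,C,\gamma$ denote positive constants that may change between lines. They may depend on $x$, $h$, and other fixed quantities, but never on $\delta$, $r$, or $n$. We write $\E_\delta$ for expectation when $Y$ has density $e^{-\Delta_x/\delta}/Z_x^\delta$.

Two elementary facts are used repeatedly. First, almost every point of an arbitrary set $E\subseteq\R^d$ is a point of outer density one for $E$, by Lebesgue's density theorem applied to a measurable hull of $E$. So subsets of $X$ need not be measurable. Second, for admissible $h$ and fixed $\tau>0$,
\begin{equation}
\label{eq:far}
\int_{\|y-y_x\|>\tau}(1+|h(y)|)\,e^{-\Delta_x(y)/\delta}\dd y\le Ce^{-\gamma/\delta}\quad\text{for small $\delta$}.
\end{equation}
Indeed, (A1) gives $\Delta_x\ge2\gamma$ on this region for some $\gamma>0$, and then $\Delta_x/\delta\ge\gamma/\delta+\Delta_x/\epsilon$ for $\delta\le\epsilon/2$.

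\subsection{Second-order structure}

Let $V,W$ be closed balls, with rational centers and radii, such that $c$ is $C^2$ on a neighborhood of $V\times W$. By (A2), the countably many sets
\[
X_{V,W}=\{x\in X\cap\operatorname{int}V:y_x\in\operatorname{int}W\}
\]
cover $X$, so it is enough to work in one of them. Put $Q_\eta(z)=\frac12z^\T(\Sigma_x+\eta I)^{-1}z$.

\begin{lemma}
\label{lem:structure}
For almost every $x\in X_{V,W}$, the matrix $\Sigma_x$ exists and is positive semidefinite, and the following hold, with limits taken as $\tilde x\to x$ in $X_{V,W}$.
\begin{itemize}
\item[(a)] For each $\eta>0$, we have $\Delta_x(y_x+z)\ge Q_\eta(z)$ for all sufficiently small $z$.
\item[(b)] $y_{\tilde x}=y_x+\Sigma_xM_x^\T(\tilde x-x)+o(\|\tilde x-x\|)$.
\item[(c)] If $m_x=0$, then $\Delta_x(y_{\tilde x})=Q_0(y_{\tilde x}-y_x)+o(\|y_{\tilde x}-y_x\|^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
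Assume $X_{V,W}$ is nonempty. Then $u(\tilde x)=\inf_{y\in W}\varphi_{\tilde x}(y)$ is finite on $V$, and $u-C\|\cdot\|^2$ is concave there for large $C$, being an infimum of concave functions. We use Alexandrov's theorem in the following form \citep[Theorem 14.25]{villani}: at almost every $x$ there are a vector $p$ and a symmetric matrix $U$ such that
\[
u(x+\xi)=u(x)+p^\T\xi+\tfrac12\xi^\T U\xi+o(\|\xi\|^2),
\]
and all supergradients of $u$ at $x+\xi$ equal $p+U\xi+o(\|\xi\|)$.

Fix such an $x$ in $X_{V,W}$. The function $\tilde x\mapsto\varphi_{\tilde x}(y_x)$ touches $u$ from above at $x$. Thus $p=\nabla_xc(x,y_x)$, and $M_x\Sigma_xM_x^\T=\nabla^2_{xx}c(x,y_x)-U$ is positive semidefinite. Expanding $c$ and $u$ to second order, and writing $w=M_x^\T\xi$, we get
\begin{equation}
\label{eq:expand}
0\le\varphi_{x+\xi}(y_x+z)-u(x+\xi)=\Delta_x(y_x+z)-w^\T z+\tfrac12w^\T\Sigma_xw+o(\|w\|^2+\|z\|^2).
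\end{equation}
The choice $w=(\Sigma_x+\eta I)^{-1}z$ gives $\Delta_x(y_x+z)\ge Q_\eta(z)+\frac\eta2\|w\|^2-o(\|z\|^2)$, which proves (a).

Now let $\tilde x=x+\xi\in X_{V,W}$ and $z=y_{\tilde x}-y_x$. Since $\Delta_x(y_{\tilde x})\le2\sup_W|c(\tilde x,\cdot)-c(x,\cdot)|\to0$, condition (A1) forces $z\to0$. The vector $\nabla_xc(\tilde x,y_{\tilde x})$ is a supergradient of $u$ at $\tilde x$, so
\[
\nabla^2_{xx}c(x,y_x)\xi-M_xz=U\xi+o(\|\xi\|+\|z\|).
\]
As $M_x$ is invertible, this gives $z=\Sigma_xw+o(\|w\|)$, which is (b). For this pair $(\xi,z)$ the inequality in \eqref{eq:expand} is an equality. When $m_x=0$, substituting $w=\Sigma_x^{-1}z+o(\|z\|)$ proves (c).
\end{proof}

We next split $X_{V,W}$ into pieces with uniform constants, a device familiar from the area and coarea formulas \citep[Section 3.2]{federer}. At a point $x$ as in the lemma, the kernel of $\Sigma_xM_x^\T$ has dimension $m_x$, so some coordinate projection $P:\R^d\to\R^{m_x}$ is injective on it. By (b), there is an integer $L$ such that
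\begin{equation}
\label{eq:bilip}
L^{-1}\|\tilde x-x\|\le\|y_{\tilde x}-y_x\|+\|P(\tilde x-x)\|\le L\|\tilde x-x\|
\end{equation}
for all $\tilde x\in X_{V,W}\cap B(x,1/L)$. If (A3) is assumed, we enlarge $L$ so that also
\begin{equation}
\label{eq:thick}
\vol\{y\in B(y_x,r):\Delta_x(y)\le\omega(r)\}\ge r^d/L\quad\text{for $0<r\le1/L$}.
\end{equation}
Up to a null set, $X_{V,W}$ is therefore a countable union of \emph{pieces} $E$, on each of which $m_x,P,L$ are constant, and whose diameter is at most $1/L$. In particular, \eqref{eq:bilip} holds for every pair of points in a piece.

\subsection{Lower bound on the normalizing constant}

\begin{lemma}
\label{lem:Z}
Assume (A1)--(A3) on $X$. For almost every $x\in X$ there is $b>0$ such that, for all small $\delta$,
\[
Z_x^\delta\ge b\,\delta^{d/2}\exp(-R_{m_x}(\delta)/\delta).
\]
\end{lemma}

\begin{proof}
Let $E$ be a piece, and let $x\in E$ be a point of outer density one. Write $m=m_x$ and $\ell=\sqrt\delta$. For small $\delta$, the set $E_\ell=E\cap B(x,\ell)$ has outer measure at least $b\ell^d$. Fix $0<r\le\ell$, and choose a maximal family $x_1,\dots,x_N\in E_\ell$ whose minimizers $y_{x_i}$ are pairwise more than $2r$ apart.

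Cover $P(B(x,\ell))$ by at most $C(\ell/r)^m$ sets of diameter at most $r$. Label each $\tilde x\in E_\ell$ by one of these sets containing $P\tilde x$, and by an index $i$ with $\|y_{\tilde x}-y_{x_i}\|\le2r$. By \eqref{eq:bilip}, two points with the same labels are at most $5Lr$ apart. Hence $b\ell^d\le CN(\ell/r)^mr^d$, that is,
\[
Nr^d\ge b\,\ell^d(r/\ell)^m.
\]

The sets $\{y\in B(y_{x_i},r):\Delta_{x_i}(y)\le\omega(r)\}$ are disjoint, and by \eqref{eq:thick} each has measure at least $r^d/L$. A point $y$ in the $i$th set has $\|y-y_x\|\le(L+1)\ell$, so it lies in $W$ for small $\delta$. Since $\varphi_{x_i}(y_x)\ge\varphi_{x_i}(y_{x_i})$,
\begin{align*}
\Delta_x(y)&=\big[\varphi_{x_i}(y)-\varphi_{x_i}(y_x)\big]+\big[c(x,y)-c(x,y_x)-c(x_i,y)+c(x_i,y_x)\big]\\
&\le\omega(r)+C\|x-x_i\|\,\|y-y_x\|\le\omega(r)+C\delta.
\end{align*}
Integrating over these sets gives $Z_x^\delta\ge b\,\ell^d(r/\ell)^me^{-\omega(r)/\delta}$. Now take the supremum over $r$.
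\end{proof}

Because $R_m(\delta)\le\omega(\sqrt\delta)\to0$, the lemma implies that \eqref{eq:far} remains true, with a smaller $\gamma$, after its left side is divided by $Z_x^\delta$.

\subsection{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

\noindent\textbf{Theorem \ref{thm:rate}.} {\itshape\thmRate}

\begin{proof}
Fix $x$ as in Lemmas \ref{lem:structure} and \ref{lem:Z}. Write $R=R_{m_x}(\delta)$ and $v=\nabla h(y_x)$. Note that $R/\delta\to\infty$: for any $K>1$, splitting the infimum in \eqref{eq:R} at $r=\sqrt\delta/K$ gives $R/\delta\ge\min\{\omega(\sqrt\delta/K)/\delta,\ \log K\}$, and the first term diverges. Fix $\eta>0$, and define
\[
D=\{y:Q_\eta(y-y_x)\le(1+2\eta)R\}.
\]

\paragraph{Step 1: the integral outside $D$.}
Choose $\tau>0$ so that Lemma \ref{lem:structure}(a) and the bound $|h(y_x+z)-h(y_x)|\le C\|z\|$ hold for $\|z\|\le\tau$. If also $y_x+z\notin D$, then
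\[
\Delta_x(y_x+z)\ge Q_\eta(z)\ge(1+\eta)R+\frac\eta{1+2\eta}Q_\eta(z).
\]
So the integral of $|h-h(y_x)|e^{-\Delta_x/\delta}$ over $B(y_x,\tau)\setminus D$ is at most $C\delta^{(d+1)/2}e^{-(1+\eta)R/\delta}$. By Lemma \ref{lem:Z} and \eqref{eq:far},
\begin{equation}
\label{eq:outside}
\E_\delta\big[|h(Y)-h(y_x)|\,;\,Y\notin D\big]\le C\sqrt\delta\,e^{-\eta R/\delta}+Ce^{-\gamma/\delta}=o(\sqrt R).
\end{equation}

\paragraph{Step 2: the integral inside $D$.}
For $y_x+z\in D$ we have $\|z\|\le C\sqrt R\to0$. By the Cauchy-Schwarz inequality, uniformly on $D$,
\[
|h(y_x+z)-h(y_x)|\le|v^\T z|+o(\sqrt R)\le\sqrt{v^\T(\Sigma_x+\eta I)v}\,\sqrt{2(1+2\eta)R}+o(\sqrt R).
\]
Combine this with \eqref{eq:outside}, let $\delta\to0^+$, and then let $\eta\to0^+$. This proves the first claim. The second follows by taking $h$ linear, since $v\mapsto\sqrt{v^\T\Sigma_xv}$ is the support function of $\Sigma_x^{1/2}B(0,1)$.
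\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
\label{app:gauss}

\noindent\textbf{Theorem \ref{thm:gauss}.} {\itshape\thmGauss}

\begin{proof}
We use a density argument similar to the one behind the change of variables formula of \citet{mccann}. Let $E$ be a piece with $m_x=0$. By \eqref{eq:bilip}, the map $x\mapsto y_x$ is bi-Lipschitz from $E$ onto its image $F$, so its inverse sends null sets to null sets. Hence, for almost every $x\in E$, the set $F$ has outer density one at $y_x$.

Fix such an $x$. For each $\eta>0$, Lemma \ref{lem:structure}(c) and \eqref{eq:bilip} show that the Borel set
\[
\{z:|\Delta_x(y_x+z)-Q_0(z)|\le\eta\|z\|^2\}
\]
contains all small $z\in F-y_x$. It therefore has density one at the origin. It follows that $\Delta_x(y_x+\sqrt\delta w)/\delta\to Q_0(w)$ in measure, on bounded sets of $w$.

Choose $\tau$ as in Step 1 of the previous proof, with $\eta=1$. On $\|w\|\le\tau/\sqrt\delta$, the function $\exp(-\Delta_x(y_x+\sqrt\delta w)/\delta)$ is at most $e^{-Q_1(w)}$. The remaining region is negligible by \eqref{eq:far}. By dominated convergence, this function tends to $e^{-Q_0}$ in $L^1(\R^d)$, which gives the limit of $Z_x^\delta$ and the convergence in total variation. Finally, $(h(y_x+\sqrt\delta w)-h(y_x))/\sqrt\delta$ tends to $\nabla h(y_x)^\T w$, and is bounded by $C\|w\|$ in absolute value on $\|w\|\le\tau/\sqrt\delta$. The same argument shows that $(h_x^\delta-h(y_x))/\sqrt\delta$ tends to the mean of $\nabla h(y_x)^\T w$ under $N(0,\Sigma_x)$, which is zero.
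\end{proof}

\subsection{Proof of Theorem \ref{thm:typical}}
\label{app:typical}

\noindent\textbf{Theorem \ref{thm:typical}.} {\itshape\thmTypical}

\begin{proof}
Fix $x$ as in Lemmas \ref{lem:structure} and \ref{lem:Z}. Let $v=\nabla h(y_x)$, $\eta>0$, and $\sigma_\eta=\sqrt{v^\T(\Sigma_x+\eta I)v}+\eta$. For small $z$,
\[
|h(y_x+z)-h(y_x)|\le\sigma_\eta\sqrt{2Q_\eta(z)}\le\sigma_\eta\sqrt{2\Delta_x(y_x+z)}.
\]
Jensen's inequality and the normalized form of \eqref{eq:far} then give, for $s\le\delta_0$,
\[
|h_x^s-h(y_x)|\le\sigma_\eta\sqrt{2\E_s\Delta_x(Y)}+Ce^{-\gamma/s}.
\]
Differentiation under the integral gives $\frac{\mathrm d}{\mathrm ds}\log Z_x^s=\E_s\Delta_x(Y)/s^2$ for $s<\epsilon$. Also, Lemma \ref{lem:Z} and the choice $r=\delta^{1/q}$ in \eqref{eq:R} give $Z_x^\delta\ge b\,\delta^{k_x/2+m_x/q}$. Therefore
\[
\int_\delta^{\delta_0}\frac{2\E_s\Delta_x(Y)}{s^2}\dd s=2\log\frac{Z_x^{\delta_0}}{Z_x^\delta}\le\Big(k_x+\frac{2m_x}q\Big)\log(1/\delta)+C.
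\]
The function $e^{-\gamma/s}$ has finite norm in $L^2((0,\delta_0),\mathrm ds/s^2)$. Apply the triangle inequality for this norm on $(\delta,\delta_0)$, let $\delta\to0^+$, and then let $\eta\to0^+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

\noindent\textbf{Theorem \ref{thm:sharp}.} {\itshape\thmSharp}

\begin{proof}
Write $y=(y',y'')\in\R^k\times\R^m$. We build $f$ in Steps 1--3, and complete the proof of (i) in Step 4. Steps 5--7 prove (ii).

\paragraph{Step 1: choosing the scales.}
Set $\ell_0=t_0=1$ and $s_1=1/4$. For $n\ge1$, given $s_n$, we choose a negative integer power $\ell_n$ of $2$, and define
\[
\delta_n=\ell_n^2,\quad A_n=\frac{R_m(\delta_n)}{\delta_n},\quad \rho_n=\ell_n\sqrt{2A_n},\quad s_{n+1}=e^{-A_n/m},\quad t_n=s_n\ell_n,\quad r_n=s_{n+1}\ell_n.
\]
Thus $\rho_n=\sqrt{2R_m(\delta_n)}$. Since $R_m(\delta)\to0$ and $R_m(\delta)/\delta\to\infty$, we can take $\ell_n$ so small that
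\[
A_n\ge1/s_n,\qquad s_{n+1}\le s_n/4,\qquad \rho_n\le t_{n-1}/9.
\]
Then $s_n\to0$, $A_n\to\infty$, and $t_{n+1}\le r_n<er_n\le t_n\le\ell_n\le\rho_n$. The grids $\ell_n\Z$ are nested. Set $s_0=1-\sum_{n\ge1}s_n>0$. Because $R_m(\delta_n)=m\delta_n\log(\ell_n/r_n)$, the definition \eqref{eq:R} gives
\begin{equation}
\label{eq:omega}
\omega(t)\ge m\delta_n\log(t/r_n)\quad\text{for $0<t\le\ell_n$}.
\end{equation}

\paragraph{Step 2: a singular monotone map.}
For $\xi\in\R$, let
\[
T(\xi)=\sum_{n\ge0}s_n\ell_n\Big(\lfloor\xi/\ell_n\rfloor+\frac12\Big).
\]
This function is strictly increasing and right-continuous, and it is continuous off the dyadic rationals. By Fubini's theorem on termwise differentiation of series of monotone functions, $T'=0$ almost everywhere. For $n\ge1$, it jumps by at least $t_n$ at each point of $\ell_n\Z$, and varies by at most $\ell_n\sum_{j>n}s_j\le2r_n$ on each cell $[i\ell_n,(i+1)\ell_n)$. So the points of $T(\ell_n\Z)$ are at least $t_n$ apart, and every point of $T(\R)$ is within $2r_n$ of one of them.

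Let $G$ be the convex conjugate of $\Psi(\xi)=\int_0^\xi T$. Since $T(\xi)-\xi$ is $1$-periodic with mean zero, $\Psi(\xi)-\xi^2/2$ is $1$-periodic, and hence so is $G(t)-t^2/2$. Since $\Psi$ is strictly convex, $G$ is $C^1$, with $G'(t)=\xi$ exactly when $T(\xi-)\le t\le T(\xi)$. Counting the jumps of $T$ at points of $\ell_n\Z$ strictly between $G'(t)$ and $G'(\tilde t)$, we find
\begin{equation}
\label{eq:G}
|G'(t)-G'(\tilde t)|\le\ell_n+|t-\tilde t|/s_n\quad\text{for all $n\ge1$}.
\end{equation}

\paragraph{Step 3: the wells and the function $f$.}
For $n\ge1$, let $L_n=1/\lfloor1/(8\rho_n)\rfloor$, so that $8\rho_n\le L_n\le16\rho_n$. Define
\[
J_n=\bigcup_{p\in\ell_n\Z}\Big[T(p-)+\frac{t_n}3,\ T(p-)+\frac{2t_n}3\Big],\qquad
S_n=\{y':\dist(y',L_n\Z^k)\le\ell_n\}\times J_n^m.
\]
Every point of $J_n$ has distance between $t_n/3$ and $t_n$ from $T(\R)$. Put $S_0=\R^k\times T(\R)^m$, $S=\bigcup_{n\ge0}S_n$, and
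\[
f(y)=\sum_{i>k}\Big(G(y_i)-\frac{y_i^2}2\Big)+\omega(\dist(y,S)).
\]
This is continuous and $\Z^d$-periodic. The sum is bounded and Lipschitz, so $f$ is $q$-H\"older when $\omega(r)=r^q$ with $q\le1$.

Let $X$ be the set of $x$ for which no coordinate of $x''$ is dyadic. For $x\in X$, the unique minimizer is $y_x=(x',T(x_{k+1}),\dots,T(x_d))\in S_0$, and
\begin{equation}
\label{eq:Delta}
\Delta_x(y)=\frac12\|y'-x'\|^2+\sum_{i>k}\int_{T(x_i)}^{y_i}(G'(t)-x_i)\dd t+\omega(\dist(y,S)),
\end{equation}
where every term is nonnegative. Since $f$ is bounded and continuous, (A1) and (A2) hold and the coordinate functions are admissible. Lemma \ref{lem:structure}(b) and $T'=0$ give $\Sigma_x=\diag(I_k,0)$ almost everywhere.

\paragraph{Step 4: checking the modulus.}
Let $\kappa(r)=r\inf_{n\ge1}(\ell_n+r/s_n)$, and $\tilde\omega(r)=\omega(r)+r^2/2+m\kappa(r)$. This is a modulus, and \eqref{eq:G}, \eqref{eq:Delta} give $\Delta_x(y)\le\tilde\omega(\|y-y_x\|)$. It remains to show that $\kappa(r)=o(\omega(r))$. By \eqref{eq:omega}, $\omega(er_n)\ge\delta_n$. So for $er_n\le r\le t_n$,
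\[
\kappa(r)\le2t_n\ell_n=2s_n\delta_n\le2s_n\omega(r).
\]
For $t_{n+1}\le r\le er_n$, monotonicity of $\omega(r)/r^2$ gives $\omega(r)\ge r^2/(es_{n+1})^2$, and so
\[
\kappa(r)\le2r^2/s_{n+1}\le2e^2s_{n+1}\omega(r).
\]
These ranges cover $(0,t_1]$, which proves (i).

Theorem \ref{thm:rate} now applies with $\tilde\omega$. For almost every $x$, it shows that the limit points in (ii) lie in $\Sigma_x^{1/2}B(0,1)$, and that the last $m$ coordinates of the normalized error tend to zero. Also, \eqref{eq:outside} with $\eta=1/4$, applied to the coordinate functions, gives
\begin{equation}
\label{eq:local}
\E_{\delta_n}\big[\|Y-y_x\|\,;\,\|Y-y_x\|>2\rho_n\big]=o(\rho_n).
\end{equation}

\paragraph{Step 5: locating nearby wells.}
Let $O$ be an open ball in the unit ball of $\R^k$, with rational center and radius. The periodic set $L_n\Z^k-\rho_nO$ fills a fraction at least $16^{-k}\vol(O)$ of every axis-parallel cube of side $L_n$. For each $N$, the set of $x'$ that avoid it for all $n\ge N$ thus has no density points, and is null. There are countably many pairs $(O,N)$. So for almost every $x$, and every $\theta\in\R^k$ with $\|\theta\|<1$, there are a subsequence of indices $n$ and points $\nu_n\in L_n\Z^k$ such that
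\[
\|\nu_n-x'\|\le\rho_n\quad\text{and}\quad(\nu_n-x')/\rho_n\to\theta.
\]
Fix such $x$ and $\theta$, and let $n\to\infty$ along this subsequence.

\paragraph{Step 6: the mass of one well.}
For $i>k$, let $p_i$ be the first point of $\ell_n\Z$ to the right of $x_i$. The set
\[
B(\nu_n,\ell_n)\times\prod_{i>k}\Big[T(p_i-)+\frac{t_n}3,\ T(p_i-)+\frac{2t_n}3\Big]
\]
lies in $S_n$, and has measure $b\,\ell_n^ds_n^m\ge b\,\ell_n^dA_n^{-m}$. On it, $0\le y_i-T(x_i)\le2r_n+t_n\le\ell_n$ and $0\le G'(y_i)-x_i\le\ell_n$, so each integral in \eqref{eq:Delta} is at most $\delta_n$. The first term of \eqref{eq:Delta} is $(\|\theta\|^2+o(1))A_n\delta_n$, and the last is zero. Hence
\begin{equation}
\label{eq:well}
Z_x^{\delta_n}\ge\ell_n^d\exp\big(-(\|\theta\|^2+o(1))A_n\big).
\end{equation}

\paragraph{Step 7: the mass away from the well.}
Let $F_n=\{y\in B(y_x,2\rho_n):\|y'-\nu_n\|>2\ell_n\}$, and take $y\in F_n$. We bound its distance to each part of $S$.
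\begin{itemize}
\item Points of $L_n\Z^k$ other than $\nu_n$ are at least $8\rho_n-3\rho_n$ from $y'$. Thus $\dist(y,S_n)\ge\ell_n$.
\item For $1\le j<n$, we have $\dist(y_x,S_j)\ge t_{n-1}/3\ge3\rho_n$. Thus $\dist(y,S_j)\ge\ell_n$.
\item For $j=0$ or $j>n$, the last $m$ coordinates of any point of $S_j$ form a vector within $3\sqrt m\,r_n$ of $\Gamma_n=T(\ell_n\Z)^m$.
\end{itemize}
With $\zeta=\dist(y'',\Gamma_n)$, it follows that $\dist(y,S)\ge\min\{\ell_n,\zeta/2\}$ whenever $\zeta\ge6\sqrt m\,r_n$. Using \eqref{eq:omega} in that case, and $\Delta_x\ge0$ otherwise, we obtain
\[
e^{-\Delta_x(y)/\delta_n}\le\Big(\frac{r_n}{\ell_n}\Big)^m+C\Big(\frac{r_n}{r_n+\zeta}\Big)^m\quad\text{for $y\in F_n$}.
\]
For large $n$ we have $\zeta\le3\rho_n$, so a nearest point of $\Gamma_n$ to $y''$ lies within $5\rho_n$ of $y_x''$. There are at most $C(\rho_n/t_n)^m\le CA_n^{3m/2}$ such points. For each one, the corresponding integral in $y''$ is bounded by
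\[
\int_{\{w\in\R^m:\|w\|\le3\rho_n\}}\Big(\frac{r_n}{r_n+\|w\|}\Big)^m\dd w\le Cr_n^m\log\Big(1+\frac{3\rho_n}{r_n}\Big)\le Cr_n^mA_n.
\]
Since $r_n^m=\ell_n^me^{-A_n}$ and $\rho_n=\ell_n\sqrt{2A_n}$, we conclude that
\[
\int_{F_n}e^{-\Delta_x(y)/\delta_n}\dd y\le C\rho_n^de^{-A_n}+C\rho_n^kA_n^{3m/2+1}\ell_n^me^{-A_n}=\ell_n^d\exp\big(-(1-o(1))A_n\big).
\]
As $\|\theta\|<1$, comparison with \eqref{eq:well} shows that the probability of $F_n$ at temperature $\delta_n$ tends to zero.

Now $\|y'-\nu_n\|$ is at most $3\rho_n$ on $F_n$, at most $2\ell_n=o(\rho_n)$ on the rest of $B(y_x,2\rho_n)$, and at most $2\|y-y_x\|$ outside that ball. With \eqref{eq:local}, this gives $\E_{\delta_n}\|Y'-\nu_n\|=o(\rho_n)$. Therefore $(y_x^{\delta_n}-y_x)/\rho_n\to(\theta,0)$ along the subsequence. The set of limit points is closed, and $\theta$ was arbitrary in the open unit ball, so (ii) follows.
\end{proof}

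\end{document}
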